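# ONE BATCH AT A TIME: A SHORT PROOF OF THE MINIMAL-INFORMATION THEOREM FOR ZEROTH-ORDER ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proved that the number of expectation readings needed to predict zeroth-order Adam's equilibrium response to next order is the rank of an explicit operator. We give a simpler, self-contained proof of the full theorem, with the same hypotheses and the same uniform remainder. The main device is *Lindeberg replacement*: two query histories are compared by exchanging one batch at a time. Matched moments cancel within each exchange, one Taylor term remains, and a geometric series gives the response coefficient. This replaces the original expansion in joint cumulants and marked partitions. A Fourier coefficient on great circles supplies the lower-bound laws, without harmonic decomposition or polynomial divisibility. Beyond calculus and linear algebra, the only result we quote is Hoeffding's inequality.

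## 1 INTRODUCTION

Zeroth-order (ZO) Adam feeds one random gradient estimate to two exponential filters and updates with their normalized ratio. The mean of that ratio depends on more than the estimator's mean and covariance. Anonymous (2027, Theorem 1) quantified this dependence for a separable exponential loss. For query laws $D$ whose input moments agree through order $2m-1$, the equilibrium response satisfies

$$U_D=U^\circ+\delta^{m-1}B\,\theta(D)+O(\delta^m),\qquad \delta=1-\beta_2,$$

where $\theta(D)$ records the moments of order $2m$. Exactly $\operatorname{rank}B$ further expectations are needed to predict $U_D$ within $O(\delta^m)$.

The original proof expands the response of each law to Taylor degree $2m$, with state derivatives. It expresses the terms through joint cumulants of the two filters and then determines which partitions distinguish the laws. Nearly all of them cancel. This raises the question *can the cancellation be made before the expansion?*

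A single batch shows how. Suppose its value $y$ enters the two filters with weights $b$ and $w$, and the rest of the history contributes $A$ and $V$. With $f(s)=(\lambda+\sqrt s)^{-1}$, the update is

$$(A+by)\,f(V+wy^2).$$

Its Taylor terms of order below $m$ in $w$ contain only $1,y,\dots,y^{2m-1}$, so their means do not depend on the law of the batch. The leading term that does depend on it is $w^my^{2m}Af^{(m)}(V)/m!$. Summing $w^m$ over the history gives $\delta^{m-1}/m$ to leading order, which explains both the power of $\delta$ and the constant in $B$.

**Contributions.** **A direct comparison of laws.** We turn this calculation into a proof. The order-$m$ comparison is needed only for values of the response field. Its derivative requires only a variance estimate.

**Elementary lower-bound laws.** We show on great circles that the unmatched moments are free, and use a dual basis to obtain admissible laws with $\theta(D_t)=t$.

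**One inequality for the roots.** A single monotonicity bound gives existence, uniqueness, attraction and the two displacement estimates. One fixed projection then yields the response.

## 2 RELATED WORK

**The minimal-information theorem.** The model, the theorem and the only earlier proof known to us are due to Anonymous (2027). We keep several of their ideas: the batch-moment calculation, the cutoff near zero, a Lyapunov norm, the oblique projection, perturbation of the reference's surface component, and the attaining readings. Our three great circles correspond to their complex test points $(1,\mathrm i)$ and $(1,1,\mathrm i\sqrt2)$. Everything we keep is proved below.

**Adam's mean field.** Dereich & Jentzen (2024) introduced the stationary vector field of Adam (Kingma & Ba, 2015). Their Section 8 studies its regularity and a first-order Taylor approximation. Our averaging estimate (14) is in the same spirit.

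**Replacement arguments.** Exchanging independent inputs one by one is the method of Lindeberg (1922). Chatterjee (2006) applies it to general smooth functions, and Bally et al. (2016) use it to obtain higher-order corrections in the central limit theorem. The method is classical; our contribution is its application to the two correlated filters.

**Optimal recovery.** Lower bounds from two inputs with equal measurements are standard (see Donoho, 1994). We use this argument as Anonymous (2027) does.

## 3 PROBLEM SETUP

We use the setting of Anonymous (2027) and omit the batch size from subscripts.

**Model and filters.** Fix integers $d\ge3$, $m\ge2$, $q\ge1$, constants $0\le\beta_1<1$ and $\kappa>0$, and a matrix $Z\in\mathbb R^{r\times d}$ with independent rows $z_i^\top$, where $1\le r\le d$. A slow state $x\in\mathbb R^r$ determines the loss shares, the relative stabilizer and the average row:

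$$p(x)=\operatorname{softmax}(x_1,\dots,x_{r-1},0),\qquad \lambda(x)=e^{x_r},\qquad a(x)=Z^\top p(x).$$

A direction $v$ gives the input $X_j(x,v)=v_j\,v^\top a(x)$. At each lag $n\ge0$, draw $q$ fresh independent directions from $D$, and let $G_{j,n}(x)$ be the average of their inputs. With weights $b_n=(1-\beta_1)\beta_1^n$ and $w_n=\delta(1-\delta)^n$, and with $f_\lambda(s)=(\lambda+\sqrt s)^{-1}$, set

$$A_j=\sum_{n\ge0}b_nG_{j,n},\qquad V_j=\sum_{n\ge0}w_nG_{j,n}^2,\qquad H_{D,j}(x)=\mathbb E_D\big[A_jf_{\lambda(x)}(V_j)\big].$$

**Own-root response.** The slow drift has components $(z_r-z_i)^\top H_D$ for $i<r$ and last component $a^\top H_D-\kappa$. Equivalently, it is

$$F_D(x)=T(x)\big(ZH_D(x)-\kappa\mathbf 1\big),\tag{1}$$

where $T(x)$ has rows $(e_r-e_i)^\top$ for $i<r$ and last row $p(x)^\top$. A vector in $\ker T(x)$ has equal entries and zero $p$-average, so $T(x)$ is invertible. At a root $x_D$ of $F_D$, the response $U_D=H_D(x_D)$ therefore satisfies $ZU_D=\kappa\mathbf 1$.

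**Available information.** Let $\sigma_d$ be the uniform law on the sphere $\|v\|^2=d$. The reference law $D^\circ$ on this sphere satisfies $\mathbb E_{D^\circ}vv^\top=I$ and $D^\circ\ge c^\circ\sigma_d$ for some $c^\circ>0$. The class $\mathcal C$ consists of all laws $D$ on the sphere with

$$(\mathbb E_D-\mathbb E_{D^\circ})\Big[v_j^{|\alpha|}\prod_{i=1}^r(z_i^\top v)^{\alpha_i}\Big]=0\qquad(j\le d,\ \alpha\in\mathbb N_0^r,\ 1\le|\alpha|\le2m-1).\tag{2}$$

A *reading* is the expectation under $D$ of a bounded measurable function of one direction. A *fiber* consists of the laws in $\mathcal C$ with given readings. Let $k_{\min}$ be the least number of readings from which some predictor recovers $U_D$ within $O(\delta^m)$, uniformly over $\mathcal C$.

## 4 WHY DOES A RANK COUNT THE READINGS?

We state the theorem first and then the two lemmas to which it reduces.

### 4.1 The minimal-information theorem

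Define

$$\nu_j(x)=(1-q^{-1})a_j(x)^2+q^{-1}\mathbb E_{D^\circ}X_j(x,v)^2,\qquad H_{0,j}(x)=a_j(x)f_{\lambda(x)}(\nu_j(x)),$$

$$\Lambda(x)=q^{1-2m}\operatorname{diag}_j\frac{a_j(x)f^{(m)}_{\lambda(x)}(\nu_j(x))}{m\,m!},\qquad \theta_j(D,x)=(\mathbb E_D-\mathbb E_{D^\circ})X_j(x,v)^{2m}.$$

Let $F_0$ be (1) with $H_0$ in place of $H_D$. Assume that $F_0$ has a root $x^\circ$ whose Jacobian $J=\nabla F_0(x^\circ)$ is Hurwitz, meaning that all its eigenvalues have negative real part.

Put $E^\circ=\nabla H_0(x^\circ)$. Since $ZH_0(x^\circ)=\kappa\mathbf 1$, we have $J=T(x^\circ)ZE^\circ$, so $ZE^\circ$ is invertible. Set

$$P^\circ=I-E^\circ(ZE^\circ)^{-1}Z,\qquad B=P^\circ\Lambda(x^\circ),\qquad \theta(D)=\theta(D,x^\circ).$$

The matrix $P^\circ$ is a projection onto $\ker Z$, and $P^\circ E^\circ=0$.

**Theorem 1** (Anonymous, 2027)**.** *Under these hypotheses the following hold.*

*(a) There is a neighborhood $\Omega$ of $x^\circ$ such that, for all sufficiently small $\delta>0$ and every $D\in\mathcal C$, the drift $F_D$ has exactly one root in $\Omega$. This root is Hurwitz and attracts all of $\Omega$.*

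*(b) With $U^\circ=U_{D^\circ}$ taken at the same $\delta$, uniformly over $\mathcal C$,*

$$U_D=U^\circ+\delta^{m-1}B\,\theta(D)+O(\delta^m).\tag{3}$$

*(c) The vectors $\theta(D)$, $D\in\mathcal C$, span $\mathbb R^d$.*

*(d) For a matrix $\mathcal A$, the readings $\mathcal A\theta$ remove the leading ambiguity, in the sense that $B\theta$ is constant on every fiber, if and only if $\ker\mathcal A\subseteq\ker B$.*

*(e) The minimal count is $k_{\min}=\operatorname{rank}B$, and polynomial readings of degree $4m$ attain it.*

*(f) If every $a_j(x^\circ)$ is nonzero, then $k_{\min}=d-r$. If $r=d$, then $U_D=\kappa Z^{-1}\mathbf 1$ exactly.*

### 4.2 Field comparison and legal laws

The first lemma concerns a fixed state and contains all the probability in the proof.

**Lemma 2** (Field comparison)**.** *For $D\in\mathcal C$, the field $H_D$ is $C^1$. Uniformly over $\mathcal C$ and over $x$ in any closed ball $K$,*

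$$H_D=H_0+O(\delta),\qquad \nabla H_D=\nabla H_0+O(\delta),\tag{4}$$

$$H_D(x)-H_{D^\circ}(x)=\delta^{m-1}\Lambda(x)\,\theta(D,x)+O(\delta^m).\tag{5}$$

The second lemma concerns polynomials on the sphere and does not involve Adam.

**Lemma 3** (Legal laws)**.** *There are polynomials $h=(h_1,\dots,h_d)$ and a radius $\rho>0$ such that, for $\|t\|\le\rho$,*

$$D_t=D^\circ+(t^\top h)\,\sigma_d$$

*is a probability law with the same moments as $D^\circ$ through degree $4m-1$. It belongs to $\mathcal C$ and satisfies $\theta(D_t)=t$.*

**How the lemmas combine.** Estimate (4) keeps every root near $x^\circ$. Changing the law then changes the response in two ways: directly, through (5), and through the motion of the root. The second effect lies in the range of $E^\circ$ up to $O(\delta^m)$, so $P^\circ$ removes it. On the laws $D_t$, every reading is affine in $t$ and the leading response is $Bt$. Counting readings becomes counting dimensions. Appendix A gives the complete proofs.

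## 5 COMPARISON WITH THE ORIGINAL PROOF

The table lists the steps that differ from Appendices A.1–A.4 of Anonymous (2027).

| Step | Original proof | This proof |
|---|---|---|
| Leading law effect | Taylor degree $2m$, joint cumulants, classification of marked partitions | Taylor degree $m$ in one batch, one geometric series |
| State derivatives | Differentiated expansion, high moments of the filter and its derivative | Variances and one covariance |
| Free moments | Harmonic projection formula, spherical Laplacian, primality of $\sum_jv_j^2$ | One Fourier coefficient and a dual basis |
| Roots | Lyapunov bound, separate fixed-point map, law-dependent projection | Lyapunov bound and the fixed projection $P^\circ$ |
| $f_\lambda^{(m)}\ne0$ | Stieltjes representation | Product rule |

The original expansion also handles inexact moments and supplies second-order coefficients for other results of that paper. Theorem 1 needs neither, and we do not reprove those results.

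## 6 CONCLUSION

The minimal-information theorem depends only on the difference between two responses, and that difference can be computed one batch at a time. The correlation between Adam's filters needs no separate treatment in this comparison. Its low-order terms cancel by moment matching, and the rest total $O(\delta^m)$ because the momentum weights sum to one.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently refereed.

## REPRODUCIBILITY STATEMENT

Appendix A contains the whole argument. It uses no numerical computation and assumes no lemma of Anonymous (2027).

## A PROOFS: READING RANK, LEGAL LAWS, AND BATCH REPLACEMENT

### A.1 Proof guide and conventions

Appendix A.2 derives Theorem 1 from the two lemmas. Appendices A.3 and A.4 prove the lemmas, independently of A.2 and of each other.

Implied constants may depend on the fixed data of Section 3, on $x^\circ$ and on $K$. They never depend on $D$, $\delta$, the lag or the point $x\in K$. The weights satisfy

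$$\sum_nb_n=\sum_nw_n=1,\qquad w_n\le\delta,\qquad \sum_nw_n^m=\frac{\delta^m}{1-(1-\delta)^m}=\frac{\delta^{m-1}}m+O(\delta^m).\tag{6}$$

We use Hoeffding's inequality (1963, Theorem 2) in the following form. If $Y_n\in[0,u_n]$ are independent, $\sum_nu_n<\infty$ and $\epsilon>0$, then

$$\Pr\Big(\sum_n(Y_n-\mathbb EY_n)\le-\epsilon\Big)\le\exp\Big(-2\epsilon^2\Big/\sum_nu_n^2\Big).\tag{7}$$

The version for series follows from the finite one because the partial sums converge uniformly.

Write $a^\circ=a(x^\circ)$ and $M_j(v)=v_j^{2m}(v^\top a^\circ)^{2m}$, so that $\theta(D)=(\mathbb E_D-\mathbb E_{D^\circ})M$. Independence of the rows of $Z$ gives $a(x)\ne0$ for every $x$.

### A.2 From the two lemmas to the reading count

*Proof of Theorem 1.* **(a) Roots.** Since $J$ is Hurwitz, $\langle y,z\rangle=\int_0^\infty(e^{\tau J}y)^\top e^{\tau J}z\,d\tau$ is an inner product with $2\langle y,Jy\rangle=-\|y\|^2$. Writing $|\cdot|$ for its norm, we have $\langle y,Jy\rangle\le-2\gamma|y|^2$ for some $\gamma>0$.

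Choose a ball $\Omega=\{|x-x^\circ|\le R\}$ on which $|\nabla F_0-J|\le\gamma/2$. By (4), for small $\delta$ we have $|\nabla F_D-J|\le\gamma$ on $\Omega$ for every $D\in\mathcal C$. Thus $\langle y,\nabla F_D\,y\rangle\le-\gamma|y|^2$ there. In particular $\nabla F_D$ is Hurwitz, and integration along segments gives

$$\langle x-y,\,F_D(x)-F_D(y)\rangle\le-\gamma|x-y|^2\qquad(x,y\in\Omega).\tag{8}$$

Take $y=x^\circ$, where $F_D=O(\delta)$ by (4). For small $\delta$, (8) shows that $F_D$ points strictly inward on the boundary, so trajectories stay in $\Omega$. By (8) again, the flow contracts distances by the factor $e^{-\gamma\tau}$ in time $\tau$. Comparing a trajectory with its own time shifts shows that its speed decays at this rate. It therefore converges to a root $x_D$, which attracts every other trajectory and is the only root in $\Omega$.

**(b) Response.** Taking $y=x_D$ in (8) gives $\gamma|x-x_D|\le|F_D(x)|$ on $\Omega$. Apply this at $x^\circ$ and at the reference root $x_*=x_{D^\circ}$, where $F_D=F_D-F_{D^\circ}=O(\delta^{m-1})$ by (5). We obtain

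$$x_D-x^\circ=O(\delta),\qquad x_D-x_*=O(\delta^{m-1}).\tag{9}$$

By (4) and (9), $\nabla H_D=E^\circ+O(\delta)$ on the segment from $x_*$ to $x_D$. Also, $\Lambda(x)\theta(D,x)$ is Lipschitz on $\Omega$ uniformly in $D$, and $x_*-x^\circ=O(\delta)$. Hence (5) gives

$$\begin{aligned}U_D-U^\circ&=\big[H_D(x_D)-H_D(x_*)\big]+\big[H_D(x_*)-H_{D^\circ}(x_*)\big]\\&=E^\circ(x_D-x_*)+\delta^{m-1}\Lambda(x^\circ)\theta(D)+O(\delta^m).\end{aligned}$$

Apply $P^\circ$. It fixes the left side, which lies in $\ker Z$, and annihilates the first term on the right. This proves (3).

**(c) Span.** Lemma 3 gives $\theta(D_t)=t$ for all $\|t\|\le\rho$.

**(d) Kernel criterion.** If $\ker\mathcal A\subseteq\ker B$, then $\mathcal A\theta$ determines $B\theta$, and by (3) the responses in each fiber agree within $O(\delta^m)$. Otherwise choose $t\in\ker\mathcal A\setminus\ker B$ with $\|t\|=\rho$. The laws $D_t$ and $D^\circ$ share a fiber, yet their responses differ by $\delta^{m-1}Bt+O(\delta^m)$.

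**(e) Count.** Let the columns of $N$ be an orthonormal basis of $\operatorname{range}B$, and put $\phi=N^\top B(M-\mathbb E_{D^\circ}M)$. These are $\operatorname{rank}B$ polynomials of degree $4m$, and $N\,\mathbb E_D\phi=B\theta(D)$. By (3), the predictor $U^\circ+\delta^{m-1}N\,\mathbb E_D\phi$ has uniform error $O(\delta^m)$. When $B=0$, it is simply $U^\circ$.

Conversely, let $\psi$ be bounded and measurable with values in $\mathbb R^k$, where $k<\operatorname{rank}B$. The linear map $t\mapsto\int\psi\,(t^\top h)\,d\sigma_d$ vanishes at some $t\in(\ker B)^\perp$ with $\|t\|=\rho$. Then $D_t$ and $D^\circ$ have equal readings, while (3) gives

$$\|U_{D_t}-U^\circ\|\ge\rho\,s_B\,\delta^{m-1}-O(\delta^m),$$

where $s_B$ is the least nonzero singular value of $B$. Any predictor errs by at least half this gap on one of the two laws. The bound does not depend on $\psi$, so it holds even if the readings vary with $\delta$.

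**(f) Rank.** For $\mu\ge0$ and $\ell\ge1$,

$$-\frac{d}{ds}\big[s^{-\mu}f_\lambda(s)^\ell\big]=\mu\,s^{-\mu-1}f_\lambda(s)^\ell+\tfrac\ell2\,s^{-\mu-1/2}f_\lambda(s)^{\ell+1}.$$

By induction, $(-1)^mf_\lambda^{(m)}$ is a nonempty positive combination of functions $s^{-\mu}f_\lambda^\ell$, so it is positive for $s>0$. If every $a_j^\circ\ne0$, then $\Lambda(x^\circ)$ is invertible and $\operatorname{rank}B=\operatorname{rank}P^\circ=d-r$. The last claim follows from $ZU_D=\kappa\mathbf 1$. □

**Two companion statements.** Anonymous (2027) records two further facts beside the theorem, and both follow.

First, the theorem holds for the smaller class matching all query moments through degree $4m-1$, because that class contains every $D_t$.

Second, if $r<d$ and every $a_j^\circ\ne0$, the fiber $\mathbb E_D\phi=0$ has response radius $\Theta(\delta^m)$. Part (e) gives the upper bound. For the lower bound, apply Lemma 3 and Theorem 1 with $m+1$ in place of $m$. The resulting laws $D_t$ lie in this fiber, and $U_{D_t}-U^\circ=\delta^mB't+O(\delta^{m+1})$ with $\operatorname{rank}B'=d-r>0$.

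### A.3 Legal laws from great circles

*Proof of Lemma 3.* Let $\mathcal P$ be the space of polynomials of degree below $4m$, viewed as functions on the sphere. We first show that $M_1,\dots,M_d$ are linearly independent modulo $\mathcal P$.

Suppose $\sum_jc_jM_j\in\mathcal P$. For orthonormal $u,u'\in\mathbb R^d$, put $\zeta=u-\mathrm iu'$ and consider the great circle

$$v(\omega)=\sqrt d\,(u\cos\omega+u'\sin\omega)=\tfrac{\sqrt d}2\big(\zeta e^{\mathrm i\omega}+\bar\zeta e^{-\mathrm i\omega}\big).$$

On this circle, a member of $\mathcal P$ has no Fourier term $e^{4m\mathrm i\omega}$. Reading off that coefficient gives $(\zeta^\top a^\circ)^{2m}\sum_jc_j\zeta_j^{2m}=0$. Since $a^\circ\ne0$, an arbitrarily small rotation of the pair makes $u^\top a^\circ\ne0$. By continuity, every orthonormal pair therefore satisfies

$$\sum_jc_j(u_j-\mathrm iu'_j)^{2m}=0.\tag{10}$$

Given $j$, choose two other indices $k,l$, which is possible because $d\ge3$. Take $u=e_j$, and let $u'$ be $e_k$, $e_l$ and $(e_k+e_l)/\sqrt2$ in turn. Then (10) gives

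$$(-1)^{m+1}c_j=c_k=c_l=2^{-m}(c_k+c_l).$$

Because $m\ge2$, all these numbers vanish. This proves independence.

On the finite-dimensional space $\mathcal P\oplus\operatorname{span}\{M_1,\dots,M_d\}$, the coefficient of $M_j$ is thus a well-defined linear functional. Let $h_j$ represent it in the inner product of $L^2(\sigma_d)$:

$$h_j\perp\mathcal P,\qquad \int h_jM_k\,d\sigma_d=\mathbf 1_{\{j=k\}}.\tag{11}$$

Choose $\rho$ so that $|t^\top h|\le c^\circ$ on the sphere whenever $\|t\|\le\rho$. Then $D_t$ is nonnegative. By (11), it has the same mass and the same moments through degree $4m-1$ as $D^\circ$, and $\theta(D_t)=t$. The constraints (2) have degree at most $4m-2$, so $D_t\in\mathcal C$. □

### A.4 The field comparison by batch replacement

*Proof of Lemma 2.* Fix a coordinate $j$ and omit it from $X$, $G_n$, $A$, $V$ and $H$.

**Batch moments.** For $1\le k<2m$, the power $X^k=v_j^k(\sum_ip_iz_i^\top v)^k$ is a linear combination of the polynomials in (2). Its mean is therefore the same for all $D\in\mathcal C$. Now expand $G_n^k$, for $k\le2m$, into products over the $q$ independent directions. Only the $q$ pure powers $q^{-2m}X^{2m}$ can have a law-dependent mean, so

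$$(\mathbb E_D-\mathbb E_{D^\circ})G_n^k=\begin{cases}0,&k<2m,\\ q^{1-2m}\theta_j(D,x),&k=2m.\end{cases}\tag{12}$$

Isotropy of $D^\circ$ then gives $\mathbb E_DG_n=a_j$ and $\mathbb E_DG_n^2=\nu_j$ at every state. Since $a(x)\ne0$ and $D^\circ\ge c^\circ\sigma_d$, we have $\nu_j>0$. Fix $\epsilon>0$ with $\nu_j\ge3\epsilon$ on $K$.

**Removing the singularity at zero.** The inputs $G_n$ and their gradients are uniformly bounded on $K$. Hence $A$, $V$ and $\sqrt V$ are uniformly bounded and Lipschitz in $x$. For $\sqrt V$, this is the triangle inequality in the $\ell^2$ norm with weights $w_n$. At each fixed $x$ we have $V>0$ almost surely, because the $G_n$ are IID with $\nu_j>0$. Dominated convergence now shows that $H_D$ is $C^1$ and can be differentiated under the expectation.

Take a smooth $\chi$ that equals $0$ on $(-\infty,\epsilon]$ and $1$ on $[2\epsilon,\infty)$. Put

$$g(x,s)=\chi(s)f_{\lambda(x)}(s),\qquad \widetilde H_D=\mathbb E_D[A\,g(x,V)].$$

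The function $g$ is smooth and equals $f_\lambda$ near $s=\nu_j$. We write $g^{(k)}$ for its derivatives in $s$.

The integrands of $H_D$ and $\widetilde H_D$ differ by $A(1-\chi(V))/(\lambda+\sqrt V)$. This difference is uniformly bounded and Lipschitz in $x$, and it vanishes with its gradient when $V>2\epsilon$. Since $\mathbb EV\ge3\epsilon$ and $\sum_nw_n^2\le\delta$, inequality (7) gives, for some $c>0$,

$$|H_D-\widetilde H_D|+\|\nabla H_D-\nabla\widetilde H_D\|=O\big(\Pr(V\le2\epsilon)\big)=O(e^{-c/\delta}).\tag{13}$$

It suffices to prove (4) and (5) for $\widetilde H$.

**Averaging.** Let $(\xi_n,\eta_n)$ be independent, uniformly bounded pairs, with $\xi_n$ scalar and $\eta_n$ a vector. They need not be identically distributed. Put $S=\sum_nb_n\xi_n$ and $Y=\sum_nw_n\eta_n$. Independence and (6) give

$$\operatorname{Cov}(S,Y)=O\Big(\sum_nb_nw_n\Big)=O(\delta),\qquad \mathbb E\|Y-\mathbb EY\|^2=O\Big(\sum_nw_n^2\Big)=O(\delta).$$

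For smooth $\Phi$, first-order Taylor expansion about $\mathbb EY$ therefore yields

$$\mathbb E[S\,\Phi(Y)]=(\mathbb ES)\,\Phi(\mathbb EY)+O(\delta).\tag{14}$$

The constant depends only on the bound for the pairs and on the first two derivatives of $\Phi$ on a ball containing the values of $Y$.

Let $\partial$ be a coordinate derivative in $x$, and let $g_x$ be the same derivative of $g$ at fixed $s$. Then

$$\partial\big[A\,g(x,V)\big]=(\partial A)\,g(x,V)+A\,\big[g_x(x,V)+g^{(1)}(x,V)\,\partial V\big].$$

Apply (14) to $A\,g(x,V)$ and to these two products, with $\xi_n=G_n$ or $\partial G_n$ and with $\eta_n=(G_n^2,\partial(G_n^2))$. At a cost of $O(\delta)$, it replaces $A,\partial A,V,\partial V$ by their means $a_j,\partial a_j,\nu_j,\partial\nu_j$. The resulting expressions are $H_0$ and $\partial H_0$, which proves (4).

**Replacement.** Fix $x$ and omit it from $g$. Let $I_n$ be the mean of $A\,g(V)$ when the batches at lags below $n$ are drawn from $D$ and all others from $D^\circ$. Then $I_0=\widetilde H_{D^\circ}$. At fixed $\delta$, we have $I_n\to\widetilde H_D$, because the total weight of the lags from $n$ onward tends to zero.

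The histories defining $I_n$ and $I_{n+1}$ differ only at lag $n$. Let $A_{(n)}$ and $V_{(n)}$ be their common filters with that lag deleted. If the input at lag $n$ has value $y$, Taylor's formula gives

$$(A_{(n)}+b_ny)\,g(V_{(n)}+w_ny^2)=Q_n(y)+\frac{w_n^m}{m!}A_{(n)}\,g^{(m)}(V_{(n)})\,y^{2m}+O\big(w_n^m(\delta+b_n)\big),$$

where

$$Q_n(y)=(A_{(n)}+b_ny)\sum_{k<m}\frac{g^{(k)}(V_{(n)})}{k!}(w_ny^2)^k.$$

The polynomial $Q_n$ has degree at most $2m-1$, and $(A_{(n)},V_{(n)})$ is independent of the batch at lag $n$. By (12), $Q_n$ has the same mean in both histories. For the next term, apply (14) with the pair at lag $n$ set to zero:

$$\mathbb E\big[A_{(n)}\,g^{(m)}(V_{(n)})\big]=(1-b_n)a_j\,g^{(m)}\big((1-w_n)\nu_j\big)+O(\delta)=a_jf_\lambda^{(m)}(\nu_j)+O(\delta+b_n).$$

Using (12) at $k=2m$, we conclude that

$$I_{n+1}-I_n=\frac{w_n^m}{m!}\,a_jf_\lambda^{(m)}(\nu_j)\,q^{1-2m}\theta_j(D,x)+O\big(w_n^m(\delta+b_n)\big).$$

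Sum over $n$. By (6), the errors total $O(\delta^m)$ and the main terms total $\delta^{m-1}\Lambda_{jj}(x)\theta_j(D,x)+O(\delta^m)$. This proves (5). □
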